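# The rate of convergence of stopping time-based policy iteration when the discount factor tends to 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy iteration with an improvement step that looks ahead to a transition memoryless stopping time. The Markov decision process has finitely many states, arbitrary action sets and bounded rewards. Let $d$ be the number of states in which the process can be stopped; for Howard's algorithm on $N$ states one may take $d=N-1$. We prove that $k$ iterations multiply the error on these states by at most $(8Lk^{-1/d})^k$, where $L=\log((d+1)/(1-\beta))$ and $\beta$ is the discount factor. For fixed $d$, the worst-case number of iterations needed to halve the error is shown to be $(\log\frac1{1-\beta})^{d-o(1)}$ as $\beta\uparrow1$. For fixed $d$ and $\beta$, the $k$-th root of the worst-case relative error is of exact order $k^{-2/(d+1)}$. For finite action sets, rational data and fixed $d$, van der Wal's algorithm finds average optimal, $n$-discount optimal and Blackwell optimal policies in polynomially many iterations.

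## 1. Introduction and notations

This paper asks how many iterations a policy iteration algorithm (PIA) needs when the discount factor $\beta$ is close to 1. Wessels [19] used stopping times to generate a family of successive approximation methods, among them the Gauss-Seidel method. Van der Wal [18] built these stopping times into Howard's PIA [9] and let $\beta\uparrow1$. He showed that the resulting algorithms find the $n$-discount optimal policies of Miller and Veinott [12]. His termination proof rests on the finiteness of the set of policies, so it does not tell us what a stopping time gains.

Write $H=1/(1-\beta)$. The contraction argument shows that $O(H)$ iterations halve the error. The bounds for exact termination of Ye [20], Hansen, Miltersen and Zwick [7] and Scherrer [17] all contain this factor $H$. Akian and Gaubert [1] replace it by a bound on a mean return time. Bounds that hold for every $\beta$, such as that of Mansour and Singh [11], count policies. Howard's PIA can indeed take exponentially many iterations [5, 8], even in deterministic models [21].

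Another line of work regards the PIA as Newton's method. Puterman and Brumelle [15] obtain quadratic convergence under a Lipschitz condition. Bokanowski, Maroso and Zidani [3] obtain superlinear convergence, without a rate, for compact action sets and continuous data. For equations in one unknown, Radzik's analysis [16] gives a global bound with only logarithmic dependence on the data. Madani [10] applied it to decision processes that reduce to one parameter.

A stopping time reduces the model to the states in which it can stop. The reduced model has exponentially many actions, and its contraction factor still tends to 1. So we need a bound, in any dimension, that ignores the actions and depends only weakly on $H$. We prove such a bound and show that its exponent is best possible.

The state space is $S=\{1,\dots,N\}$, $N\ge2$. Action $a\in A(i)$ in state $i$ earns $r(i,a)$ and leads to $j$ with probability $p_{ij}^a$. The sets $A(i)$ are arbitrary and $r$ is bounded. A policy $f$ selects one action in each state. It has reward vector $r_f$, transition matrix $P_f$ and value $v_f=(I-\beta P_f)^{-1}r_f$, where $0<\beta<1$. We put $v^*=\sup_fv_f$.

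A set $T\subset S^2$ defines the stopping time
$$\tau=\min\{t\ge1:(X_{t-1},X_t)\in T\}.$$
As in [18], $\tau$ is assumed to be almost surely finite under every policy. Split $P_f=\bar P_f+\tilde P_f$, where $\tilde P_f$ contains the transitions in $T$. The discounted reward before $\tau$ and the discounted distribution of $X_\tau$ are
$$R_f=(I-\beta\bar P_f)^{-1}r_f,\qquad Q_f=(I-\beta\bar P_f)^{-1}\beta\tilde P_f .$$
We have $v_f=R_f+Q_fv_f$, and the row sums of $Q_f$ are at most $\beta$. For two policies define
$$\psi_{g,f}=R_g+Q_gv_f-v_f .$$
A *run* of the PIA is a sequence of policies $f_0,f_1,\dots$ with
$$\psi_{f_t,f_{t-1}}\ge\psi_{g,f_{t-1}}\quad\text{for all }g\text{ and all }t\ge1. \tag{1.1}$$
Runs exist if, for instance, the action sets are compact and the data are continuous. Ties may be broken in any way. The choice $T=S^2$, that is $\tau\equiv1$, gives Howard's PIA.

Let $D=\{j:(i,j)\in T\text{ for some }i\}$. The *dimension* of $\tau$ is $d=|D|$, except that for $T=S^2$ we put $d=N-1$. Throughout,
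$$L=\log\big((d+1)H\big),\qquad \|v\|=\max_{i\in D}|v(i)| .$$
Let $E_k(d,\beta)$ be the supremum of $\|v^*-v_{f_k}\|/\|v^*-v_{f_0}\|$ over all models, all stopping times of dimension at most $d$, and all runs with nonzero initial error. Let $K(d,\beta)$ be the least $k$ with $E_k(d,\beta)\le\frac12$.

Section 2 collects some inequalities. In section 3 we prove
$$E_k(d,\beta)\le\big(8Lk^{-1/d}\big)^k .$$
In section 4 we construct slow runs. They show that for fixed $d$ and large $H$
$$c_d\Big(\frac{\log H}{\log\log H}\Big)^d\le K(d,\beta)\le c_d'(\log H)^d$$
with positive constants $c_d,c_d'$. The factor $(\log\log H)^d$ between these bounds remains open. If $d$ grows with $H$, then $K=H^{o(1)}$ if and only if $d=o(\log H)$. In section 5 we fix $d$ and $\beta$ and show that $E_k^{1/k}$ is of exact order $k^{-2/(d+1)}$. In section 6 we bound the number of iterations of the algorithm of [18] for finite models with rational data.

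All our bounds count iterations. The cost of an iteration depends on $T$. If the possible transitions outside $T$ form no cycle other than loops, the improvement step is a single backward sweep through the states.

## 2. Some inequalities

The columns of $Q_f$ outside $D$ vanish. So the identity
$$v_g-v_f=(I-Q_g)^{-1}\psi_{g,f} \tag{2.1}$$
remains valid when all vectors and matrices are restricted to $D$. On $D$ define
$$x_g=\mathbf 1^{\top}(I-Q_g)^{-1},\qquad w_g=\sum_{i\in D}v_g(i).$$
Thus $x_g(i)$ is a discounted number of visits to $i$. With inner products taken over $D$, we have
$$w_g-w_f=x_g\cdot\psi_{g,f},\qquad x_g\ge\mathbf 1,\qquad x_g\cdot\mathbf 1\le|D|H\le e^L. \tag{2.2}$$
If $T=S^2$, then $x_g\cdot\mathbf 1=NH$ for every $g$.

For any sequence of policies we abbreviate $v_{f_t},w_{f_t},x_{f_t}$ to $v_t,w_t,x_t$, and we put
$$h_t=\psi_{f_t,f_{t-1}},\qquad \Delta_t=w_t-w_{t-1}=x_t\cdot h_t .$$

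**Lemma 2.1.** *In every run and for every $t\ge1$:*

i) $h_t\ge0$ *and* $v_t\ge v_{t-1}$;

ii) $w_s-w_{t-1}\le x_s\cdot h_t$ *for all* $s>t$;

iii) $\|v^*-v_{t-1}\|/H\le\Delta_t\le|D|\,\|v^*-v_{t-1}\|$;

iv) $v^*(i)-v_t(i)\le\|v^*-v_{t-1}\|$ *for all* $i\in S$.

**Proof.** For i) take $g=f_{t-1}$ in (1.1) and use (2.1). For ii) take $g=f_s$ and use (2.2).

By (1.1) and (2.1), every $g$ satisfies $v_g-v_{t-1}\le H\|h_t\|\le H\Delta_t$ on $D$. This is the first half of iii). The second half follows from $v_t\le v^*$.

Finally, for every $g$,
$$v_t\ge R_{f_t}+Q_{f_t}v_{t-1}\ge R_g+Q_gv_{t-1}\ge v_g-\|v^*-v_{t-1}\|\mathbf 1 .\qquad\square$$

By iv), an error bound on $D$ holds on all of $S$ one iteration later.

For $|D|=1$, part ii) with $s=t+1$ is the inequality behind Radzik's analysis [16]. In higher dimension we shall need it for all $s>t$. The use of the orders of magnitude of $x_g$ to measure progress goes back to the work of Post and Ye [14] on deterministic models.

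## 3. The upper bound

**Theorem 3.1.** *For every run and every $k\ge1$,*
$$\|v^*-v_k\|\le\big(8Lk^{-1/d}\big)^k\,\|v^*-v_0\| .$$
*In particular, the error is multiplied by at most $2^{-k}$ as soon as $k\ge(16L)^d$.*

The idea is that if some later $x_s$ is not much larger than $x_t$ in any coordinate, then $\Delta_{t+1}$ is much smaller than $\Delta_t$. A packing argument shows that this happens for most $t$. The lemma below allows a factor $\kappa$, which is needed in section 6.

**Lemma 3.2.** *Let $\kappa\ge1$, and let $f_0,\dots,f_{k+1}$ be policies with $h_t\ge0$ on $D$ for all $t$ and*
$$w_s-w_{t-1}\le\kappa\,x_s\cdot h_t\qquad(1\le t<s\le k+1). \tag{3.1}$$
*Then* $\Delta_{k+1}\le\big(\kappa\exp(4Lk^{-1/d})-1\big)^k\Delta_1$.

**Proof.** If $T\ne S^2$, put $J_t=D$ and $h_t'=h_t$. If $T=S^2$, choose a state $i_t$ where $h_t$ is minimal, and put $J_t=S\setminus\{i_t\}$ and $h_t'=h_t-h_t(i_t)\mathbf 1$.

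In both cases $|J_t|=d$, and on $D$ the vector $h'_t$ satisfies $0\le h_t'\le h_t$ and vanishes outside $J_t$. Moreover
$$(x_s-x_t)\cdot h_t=(x_s-x_t)\cdot h_t' ,$$
because in the second case $x_s$ and $x_t$ have the same sum.

For $1\le t\le k$ define
$$\rho_t=\max\Big\{0,\ \min_{t<s\le k+1}\ \max_{i\in J_t}\ \log\frac{x_s(i)}{x_t(i)}\Big\}\in[0,L].$$
For a minimizing $s$ we get
$$(x_s-x_t)\cdot h_t\le(e^{\rho_t}-1)\,x_t\cdot h_t'\le(e^{\rho_t}-1)\Delta_t .$$
With (3.1) this gives $\Delta_t+\Delta_{t+1}\le w_s-w_{t-1}\le\kappa e^{\rho_t}\Delta_t$. Hence
$$\Delta_{t+1}\le(\kappa e^{\rho_t}-1)\Delta_t. \tag{3.2}$$

To each $t$ with $\rho_t>0$ attach the open cube
$$\prod_{i\in J_t}\big(\log x_t(i),\ \log x_t(i)+\rho_t\big)\subset(0,2L)^{J_t}.$$
If $t<s$ and $J_t=J_s$, the two cubes are disjoint, since $\log x_s(i)\ge\log x_t(i)+\rho_t$ for some $i\in J_t$. There are at most $d+1\le2^d$ different sets $J_t$. Comparing volumes we find
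$$\sum_{t=1}^k\rho_t^d\le(4L)^d .$$
So the mean of the $\rho_t$ is at most $4Lk^{-1/d}$. The function $\rho\mapsto\log(\kappa e^\rho-1)$ is increasing and concave. The lemma now follows by multiplying the inequalities (3.2) and applying Jensen's inequality. $\square$

**Proof of theorem 3.1.** Put $y=4Lk^{-1/d}$. If $y\ge\frac12$ there is nothing to prove, since the error does not increase.

Let $y<\frac12$. By lemma 2.1 and lemma 3.2 with $\kappa=1$,
$$\|v^*-v_k\|\le H\Delta_{k+1}\le e^L(e^y-1)^k\|v^*-v_0\| .$$
As $L/k\le y/4$, we have $e^{L/k}(e^y-1)\le e^{1/8}\cdot1.3\,y\le2y$. $\square$

The action elimination argument of [20, 7, 17] turns this into a bound for exact termination. Their factor $H\log H$ is replaced by a power of $\log H$.

**Corollary 3.3.** *If there are $N_A<\infty$ state-action pairs, every run reaches an optimal policy within $(N_A-N)(\lceil(16L)^d\rceil+1)$ iterations.*

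**Proof.** Let $\gamma(i,a)=v^*(i)-r(i,a)-\beta\sum_jp_{ij}^av^*(j)\ge0$, and write $\gamma_f(i)=\gamma(i,f(i))$. From $v^*-v_f=(I-\beta P_f)^{-1}\gamma_f$ we get
$$\max_S\gamma_f\le\max_S(v^*-v_f)\le H\max_S\gamma_f .$$
Put $k=\lceil(16L)^d\rceil$, so that $2^{-k}<1/H$. Suppose $f_t$ is not optimal. By theorem 3.1 and lemma 2.1 iv), a pair $(i,f_t(i))$ with maximal $\gamma$ is never used from iteration $t+k+1$ on. At most $N_A-N$ pairs have $\gamma>0$. $\square$

When $d$ is large, a coarser packing does better.

**Theorem 3.4.** *For every $\eta\in(0,1]$,*
$$K(d,\beta)\le1+\lceil1/\eta\rceil^{d+1}\,\lceil e^{\eta L+1}\rceil\,(L+3).$$

**Proof.** Suppose $\|v^*-v_k\|>\frac12\|v^*-v_0\|$. By lemma 2.1 iii), any two of $\Delta_1,\dots,\Delta_k$ differ by a factor less than $e^{L+1}$.

Partition $[0,L]^D$ into at most $q=\lceil1/\eta\rceil^{d+1}$ cubes with side at most $\eta L$. For each cube visited by the vectors $\log x_1,\dots,\log x_k$, mark the time of the last visit. The unmarked times form at most $q$ intervals, each followed by a marked time.

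Put $\ell=\lceil e^{\eta L+1}\rceil$, and let $t$ and $t+\ell$ lie in one such interval. The marked time $s$ of the cube of $\log x_t$ lies beyond that interval. So lemma 2.1 ii) gives
$$\Delta_t+\dots+\Delta_{t+\ell}\le x_s\cdot h_t\le e^{\eta L}\Delta_t .$$
Hence $\Delta_u\le\Delta_t/e$ for some $u\in(t,t+\ell]$. This step can be made fewer than $L+1$ times in succession, so the interval has at most $(L+2)\ell$ elements. Therefore $k\le q\ell(L+3)$. $\square$

## 4. The lower bound for discount factor tending to 1

The examples in this section and the next have states $1,\dots,d$, finite action sets, and an absorbing state $N=d+1$ with reward 0. In each we exhibit a run of Howard's PIA, which has dimension $d$, with unique maximizing actions.

The same examples serve for a stopping time with $|D|=d$. Let state $N$ move to state 1 with a small probability, and take $T=S\times\{1,\dots,d\}$. As this probability tends to 0, the restrictions of $R_f,Q_f,v_f$ to $D$ converge to those of the original $r_f,\beta P_f,v_f$. Since the maximizers are unique, the same finite sequence of policies is eventually followed, and the errors converge.

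**Theorem 4.1.** *Let $d\ge1$ and $m\ge2$ be integers, and let $H\ge(3m)^{25dm}$. Then $K(d,\beta)\ge m^d/3$.*

We make the algorithm count in base $m$, with one state for each digit. A digit that has to wait is offered a sequence of small improvements which look better than its large one. This delaying idea is due to Friedmann [6] and Fearnley [5].

For $0\le t<m^d$ write $t=\sum_{i=1}^dj_i(t)m^{i-1}$ with $0\le j_i(t)<m$. Put $b_i=(3m)^{i-1-d}$ and define
$$y_1(t)=0,\qquad y_{i+1}(t)=y_i(t)+y_i(t)^2+j_i(t)b_i\quad(1\le i\le d).$$
Induction on $i$ gives
$$0\le y_i\le b_i/3,\qquad y_i+y_i^2\le4b_i/9. \tag{4.1}$$
It also shows that $y_i(t)$ depends only on the residue of $t$ modulo $m^{i-1}$, and that it increases with this residue in steps of at least $b_1$. Let $Y_i$ be the range of $y_i$. For $z\in Y_i\setminus\{0\}$, let $z^-$ be the predecessor of $z$ in $Y_i$.

The undiscounted value of the $t$-th policy will be
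$$u_t(i)=y_{d+1}(t)-y_i(t),\qquad i\in S .$$
Note that $0\le u_t\le\frac13$, $u_t(N)=0$ and $u_0=0$.

We describe an action in state $i$ by the affine function $v\mapsto r(i,a)+\sum_jp_{ij}^a(v(j)-v(i))$. The probability not displayed is that of staying in $i$. For a fixed state $i\le d$, and for $i\le l\le d$, $0\le j<m$ and $z\in Y_i\setminus\{0\}$, put
$$C_{l,j}(v)=jb_l+v(l+1)-v(i),$$
$$W_{j,z}(v)=jb_i+z^2+\sigma_z\big(v(1)-v(i)-z\big)+v(i+1)-v(i),$$
where $\sigma_z=z+z^--b_1/2\in(0,1)$. With $\theta=b_1^2/4$, the actions in state $i$ are
$$\theta^{2j+1}C_{i,j},\qquad \theta^{2j+2}W_{j,z},\qquad \theta^{2m+1}\frac{b_1}{b_l}(6m)^{-(lm+j)}\,C_{l,j}\quad(l>i). \tag{4.2}$$
All multipliers in (4.2) are at most $\theta$, so these are legitimate actions. All of them are at least
$$\mu=\theta^{2m+1}b_1(6m)^{-(d+1)m}.$$

**Lemma 4.2.** *Let $t<m^d-1$ and $i\le d$. At $u_t$, one of the functions (4.2) exceeds all the others by at least $\mu$. This function vanishes at $u_{t+1}$.*

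**Proof.** We suppress the argument $t$ in $j_l$ and $y_l$. First,
$$C_{l,j}(u_t)=(j-j_l)b_l-(y_l+y_l^2-y_i). \tag{4.3}$$
By (4.1) and $y_i\le y_l$, this is at most 0 if $j\le j_l$, and it lies in $[b_l/3,\,mb_l]$ if $j>j_l$. Second,
$$W_{j,z}(u_t)=(j-j_i)b_i+(z-y_i)(y_i-z^-+b_1/2). \tag{4.4}$$
The product in (4.4) is positive only if $z^-=y_i$, and then it lies in $[b_1^2/2,\,b_i)$. In particular, $W_{j,z}(u_t)<0$ for $j<j_i$. All the values (4.3) and (4.4) are at most 1.

Arrange the actions in groups, in the order
$$C_{i,0},\ W_{0,\cdot},\ C_{i,1},\ W_{1,\cdot},\ \dots,\ C_{i,m-1},\ W_{m-1,\cdot},\ C_{i+1,0},\ C_{i+1,1},\ \dots,\ C_{d,m-1}.$$
We look for the first group that contains a function positive at $u_t$. Let $l$ be the least index with $j_l<m-1$.

*Case $l<i$.* Here $y_i$ is not the largest element of $Y_i$. The group is $W_{j_i,\cdot}$, and its only positive member has $z=y_i(t+1)$. Since $j_i(t+1)=j_i(t)$, this function vanishes at $u_{t+1}$ by (4.4).

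*Case $l\ge i$.* Here $y_i$ is the largest element of $Y_i$, so no $W_{j,z}$ with $j\le j_i$ is positive. The group consists of $C_{l,j_l+1}$. At time $t+1$ digit $l$ equals $j_l+1$ and all lower digits are 0. So this function vanishes at $u_{t+1}$ by (4.3).

It remains to compare the action found with those in later groups. Suppose it is in group number $\nu\le2m$. Then its value is at least $\theta^\nu b_1^2/2=2\theta^{\nu+1}$, while later actions have value at most $\theta^{\nu+1}$.

Otherwise it is a multiple of some $C_{l,j}$ with $l>i$. Its value is then at least $\frac13\theta^{2m+1}b_1(6m)^{-(lm+j)}$, while later actions have value at most $m\theta^{2m+1}b_1(6m)^{-(lm+j+1)}$.

In both situations the difference is at least $\mu$. $\square$

**Proof of theorem 4.1.** Let $f_0$ use $\theta C_{i,0}$ in state $i$, and let $f_{t+1}$ use the actions found in lemma 4.2. Then $r_{f_t}+P_{f_t}u_t=u_t$ for all $t$. Therefore
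$$u_t-v_t=(1-\beta)(I-\beta P_{f_t})^{-1}P_{f_t}u_t. \tag{4.5}$$

Under any policy, the mean stay in a state $i\le d$ is at most $1/\mu$. The next state is a higher one with probability at least $\frac12$. So the mean time until absorption is at most $\Theta=d2^d/\mu$.

We have $\log(1/\mu)\le11dm\log(3m)$ and $3d2^d\le6^d$, so the assumption on $H$ implies $H\ge3\Theta/\mu$. Now (4.5) gives $0\le u_t-v_t\le\mu/9$.

For every action, $r(i,a)+\beta\sum_jp_{ij}^av_t(j)$ thus differs from $r(i,a)+\sum_jp_{ij}^au_t(j)$ by at most $\mu/3$. By lemma 4.2, Howard's PIA started in $f_0$ passes through $f_1,\dots,f_{m^d-1}$, with unique maximizers.

We have $v_0=0$, and the last of these policies shows that $\|v^*\|\ge(m-1)b_d-\mu/9$. For $t<\lfloor m/2\rfloor m^{d-1}$ we have $j_d(t)\le(m-2)/2$. By (4.1) and $\mu<b_d$,
$$\|v_t\|\le y_{d+1}(t)\le\Big(\frac{m-1}2-\frac1{18}\Big)b_d<\tfrac12\|v^*\| .$$
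So the error is not halved before iteration $\lfloor m/2\rfloor m^{d-1}\ge m^d/3$. $\square$

**Corollary 4.3.** *Let $\beta\uparrow1$.*

i) *For fixed $d$ there are $c_d,c_d'>0$ such that eventually*
$$c_d(\log H/\log\log H)^d\le K(d,\beta)\le c_d'(\log H)^d .$$

ii) *If $d$ depends on $\beta$, then $K(d,\beta)=H^{o(1)}$ if and only if $d=o(\log H)$.*

**Proof.** i) Use theorem 3.1, and theorem 4.1 with $m=\lfloor\log H/(50d\log\log H)\rfloor$.

ii) If $d=o(\log H)$, theorem 3.4 gives $K\le H^{\eta+o(1)}$ for every $\eta\in(0,1]$. Otherwise $d\ge c\log H$ along a sequence, for some $c>0$. Apply theorem 4.1 with $m=2$ in dimension $\min\{d,\lfloor\log H/(50\log6)\rfloor\}$. Along that sequence $K$ is eventually at least a fixed positive power of $H$. $\square$

**Remark.** The example also shows how much a stopping time can gain. Take $m=2$ and $H=6^{50d}$. Howard's PIA needs at least $2^{N-1}/3$ iterations to halve the error. But every downward transition ends in state 1. So for $T=S\times\{1,N\}$ the improvement step is one backward sweep, and the dimension is at most 2. By theorem 3.1, $O(N^2)$ iterations then suffice. The action sets in this example have size exponential in $N$.

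## 5. The rate for a fixed discount factor

Theorem 3.1 gives superlinear convergence without any regularity of the action sets. For fixed $\beta$ we can determine the rate.

**Theorem 5.1.** *For every $d\ge1$ and $\beta\in(0,1)$ there are $c,c'>0$ such that for all $k\ge1$*
$$c\,k^{-2/(d+1)}\le E_k(d,\beta)^{1/k}\le c'\,k^{-2/(d+1)} .$$
*Hence, as $\varepsilon\downarrow0$, the worst-case number of iterations for relative error $\varepsilon$ is*
$$\Big(\frac{d+1}2+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

For Howard's PIA on $N$ states the leading constant is $N/2$. Both halves of the proof use estimates for spherical caps, of the kind familiar from the approximation of convex bodies [4].

**Proof.** *Upper bound.* Let $Z_t$ be the convex hull of $x_t,\dots,x_{k+1}$, and let $\delta_t$ be the Euclidean distance from $x_t$ to $Z_{t+1}$. By lemma 2.1 ii),
$$\Delta_{t+1}\le(x-x_t)\cdot h_t\quad\text{for all }x\in Z_{t+1}.$$
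The Euclidean norm of $h_t$ on $D$ is at most $\mathbf 1\cdot h_t\le\Delta_t$. So $\Delta_{t+1}\le\delta_t\Delta_t$.

By (2.2) and the sentence after it, all $x_t$ lie in a $d$-dimensional affine space, within a ball of radius $\Lambda=e^L$. In particular $\delta_t\le2\Lambda$. Let $B$ be the ball of radius $2\Lambda$ about 0 in the parallel linear space. The sets $Z_t+B$ decrease with $t$ and lie in a ball of radius $3\Lambda$.

Suppose $\delta_t>0$, and let $\omega$ be the unit vector pointing from the nearest point of $Z_{t+1}$ to $x_t$. Then
$$Z_{t+1}+B\subset\{x:\ \omega\cdot(x-x_t)\le2\Lambda-\delta_t\}.$$
So $(Z_t+B)\setminus(Z_{t+1}+B)$ contains a cap of $x_t+B$ of height $\delta_t$. This cap contains a cone of height $\delta_t$ and base radius $\sqrt{2\Lambda\delta_t}$. Comparing $d$-dimensional volumes we get
$$\sum_{t=1}^k(\delta_t/\Lambda)^{(d+1)/2}\le c_1 ,$$
where $c_1$ depends only on $d$. The inequality between the geometric and arithmetic means, together with lemma 2.1 iii), now gives
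$$\frac{\|v^*-v_k\|}{\|v^*-v_0\|}\le\Lambda\prod_{t=1}^k\delta_t\le\Lambda\big(\Lambda(c_1/k)^{2/(d+1)}\big)^k .$$

*Lower bound.* Let $m\ge1$ be an integer. Among the unit vectors in $\mathbb R^d$ whose coordinates are all at least $1/(2\sqrt d)$, choose a maximal set $\Omega$ with pairwise inner products at most $1-1/m$. By maximality, $|\Omega|\ge c_2m^{(d-1)/2}$ with $c_2>0$ depending only on $d$.

List the pairs in $\{m+1,\dots,2m\}\times\Omega$ as $(l_t,\omega_t)$, $1\le t\le m|\Omega|$, with $l_t$ nonincreasing. Put $\alpha=\beta/(4d)$, $\eta=\alpha/(5m)$ and
$$q_0=0,\qquad q_t=\alpha\Big(\mathbf 1-\frac{l_t}{2m}\omega_t\Big),\qquad v_t=\sum_{s=1}^t\eta^s\omega_s .$$
The coordinates of $q_t$ lie in $[0,\alpha]$, so
$$0\le q_t\cdot\omega<\omega(i)\quad\text{for all }\omega\in\Omega,\ i\le d. \tag{5.1}$$
For $s>t\ge1$, either $l_s<l_t$, or $l_s=l_t$ and $\omega_s\ne\omega_t$. In both cases
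$$(q_s-q_t)\cdot\omega_t=\frac{\alpha}{2m}\big(l_t-l_s\,\omega_s\cdot\omega_t\big)\ge\frac{\alpha}{2m}. \tag{5.2}$$

Each state $i\le d$ gets actions $t=0,\dots,m|\Omega|$. Action $t$ earns $v_t(i)-q_t\cdot v_t$. It leads to $j\le d$ with probability $q_t(j)/\beta$, and otherwise to the absorbing state. The policy $f_t\equiv t$ then has value $v_t$ on $\{1,\dots,d\}$.

In the improvement step for $f_{t-1}$, action $s$ in state $i$ scores
$$(v_s-v_{t-1})(i)-q_s\cdot(v_s-v_{t-1}).$$
By (5.1) this is at most 0 for $s<t$, and it is positive for $s=t$. For $s>t$, (5.2) shows that it falls short of the score of action $t$ by at least
$$\eta^t\frac{\alpha}{2m}-2\eta^{t+1}>0 .$$
So Howard's PIA visits all $f_t$ in order, with unique maximizers. At the last one no score is positive, so that policy is optimal.

For $k<m|\Omega|$ we obtain $\|v^*-v_k\|\ge\eta^{k+1}/(2\sqrt d)$ and $\|v^*-v_0\|\le2\eta$. Hence $E_k\ge\eta^k/(4\sqrt d)$. Now take the least $m$ with $c_2m^{(d+1)/2}>k$. $\square$

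## 6. $n$-discount optimality

From here on the action sets are finite. For some integer $M\ge2$, all $p_{ij}^a$ are multiples of $1/M$ and all rewards are integers in $[-M,M]$.

We recall the algorithm of [18]. Put $\lambda=1-\beta$ and expand
$$\psi_{g,f}=\sum_{j\ge-1}\lambda^j\psi_{j,g,f}.$$
Let $G_{-2}(f)$ be the set of all policies. Let $G_j(f)$ consist of those $g\in G_{j-1}(f)$ that maximize $\psi_{j,g,f}$ over $G_{j-1}(f)$ in all states. This is a nonempty product of sets $A_j(i,f)$ [18, section 4]. The *PIA of order* $n\ge0$ replaces $f$ by some $g\in G_n(f)$ with $g(i)=f(i)$ whenever $f(i)\in A_n(i,f)$. It stops when $g=f$.

We use two results of [18].

* (Lemma 5.2.) Let $g\in G_n(f)$ and $\psi_{j,g,f}(i)=0$ for all $j\le n$. Then $f(i)\in A_n(i,f)$, and these coefficients also vanish in every state $l$ with $\bar P_f(i,l)>0$.
* (Theorems 6.1 and 7.) The final policy is $(n-1)$-discount optimal. That is, in every state it lexicographically maximizes the coefficients of $\lambda^{-1},\dots,\lambda^{n-1}$ in $v_f$. For $n=0$ this is average optimality. For $n=N$ the final policy is optimal for all $\beta$ close to 1, that is, Blackwell optimal.

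**Theorem 6.1.** *There is an absolute constant $c$ with the following property. For any chain structure, any initial policy and any stopping time of dimension $d$, the PIA of order $n$ stops within*
$$(cN\log M)^d+c(n+1)N\log M$$
*iterations.*

The algorithm ignores the terms beyond $\lambda^n$, so its policies need not form a run for any $\beta$. We shall show that they do satisfy (3.1) for a suitable $\beta$. We start with a standard root separation estimate; sharper estimates of this kind are in [2]. The *order* of a nonzero rational function of $\lambda$ is the lowest exponent in its Laurent series.

**Lemma 6.2.** *There is a number $\Gamma=M^{O(N)}$, $\Gamma\ge1$, with the following property. Each of the functions $x_g(i)$, $\psi_{g,f}(i)$ and $\psi_{g,f}(i)-\psi_{g',f}(i)$ either vanishes identically or has constant sign on $0<\lambda\le1/\Gamma$. In the second case its absolute value there lies between $\lambda^j/\Gamma$ and $\Gamma\lambda^j$, where $j$ is its order.*

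**Proof.** The vectors $v_f$ and $z=R_g+Q_gv_f$ solve
$$(I-\beta P_f)v_f=r_f,\qquad(I-\beta\bar P_g)z-\beta\tilde P_gv_f=r_g .$$
Further, $(I-Q_g)^{-1}=(I-\beta P_g)^{-1}(I-\beta\bar P_g)$.

Multiply all rows by $M$, and measure a polynomial in $\lambda$ by the sum of the absolute values of its coefficients. The norm of a determinant is at most the product of the total norms of its rows. By Cramer's rule, each function in the lemma is therefore a quotient of integer polynomials of norm at most $\Gamma_0=M^{O(N)}$.

Suppose such a polynomial has lowest term $a\lambda^j$. For $0<\lambda\le1/(2\Gamma_0)$ it has the sign of $a$, and its absolute value lies between $\lambda^j/2$ and $\Gamma_0\lambda^j$. Take $\Gamma=2\Gamma_0$. $\square$

We now fix $\lambda=1/(9N\Gamma^3)$, so that $L=O(N\log M)$. Let $f_0,f_1,\dots$ be produced by the PIA of order $n$. The quantities $h_t,x_t,w_t,\Delta_t$ are evaluated at this $\lambda$. Two policies are said to *agree at* $i$ if their $R$ and $Q$ have the same $i$-th row for all $\beta\le1$.

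**Lemma 6.3.** *For all $t\ge1$ and $i\in D$:*

i) $\psi_{g,f_{t-1}}(i)\le h_t(i)+\Gamma\lambda^{n+1}$ *for all* $g$;

ii) *either $h_t(i)\ge\lambda^n/\Gamma$, or $h_t(i)=0$ and $f_t$ agrees with $f_{t-1}$ at $i$.*

**Proof.** Write $f=f_{t-1}$. Maximizing $R_g+Q_gv_f$ is a discounted decision problem with matrices $\bar P_g$ and rewards $r_g+\beta\tilde P_gv_f$. So some $g^*$ is maximal in all states. By lemma 6.2 it stays maximal for all smaller $\lambda$.

Induction on $j$ then gives $g^*\in G_j(f)$ for every $j$. Hence $\psi_{f_t,f}$ and $\psi_{g^*,f}$ have the same coefficients up to $\lambda^n$. It follows that a nonzero difference $\psi_{g,f}(i)-\psi_{f_t,f}(i)$ has either a negative leading coefficient or order at least $n+1$. With lemma 6.2 this proves i).

Suppose $\psi_{f_t,f}(i)$ has order at most $n$. Its leading coefficient is then positive, since $\psi_{g^*,f}\ge\psi_{f,f}=0$. So $h_t(i)\ge\lambda^n/\Gamma$.

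Otherwise lemma 5.2 of [18] shows that $f_t=f$ in all states that can be visited from $i$ before $\tau$. Then the two policies agree at $i$, and $h_t(i)=0$. $\square$

**Proof of theorem 6.1.** Suppose that $\Delta_t=0$. Then $f_t$ and $f_{t-1}$ agree at all $i\in D$, so their values coincide on $D$ for every $\beta$. The set $G_n(f)$ depends only on the restriction of $v_f$ to $D$. Hence $f_t\in G_n(f_t)$ and the algorithm stops.

It therefore suffices to bound $k$ when $\Delta_1,\dots,\Delta_{k+1}$ are all positive. By lemma 6.3 ii) they are then at least $\lambda^n/\Gamma$.

Fix $1\le t<s\le k+1$ and put
$$V=w_s-w_{t-1}=x_s\cdot\psi_{f_s,f_{t-1}} .$$
We claim that
$$V\le x_s\cdot h_t+N\Gamma^3\lambda V. \tag{6.1}$$

*Case $V\ge\lambda^{n-1}/\Gamma^2$.* Lemma 6.3 i) and $x_s\cdot\mathbf 1\le N/\lambda$ give $V\le x_s\cdot h_t+N\Gamma\lambda^n$. This implies (6.1).

*Case $V<\lambda^{n-1}/\Gamma^2$.* Since $\tau$ is finite, at $\beta=1$ each $Q_g$ is a stochastic matrix on $D$. As $\beta\uparrow1$, the function $x_g(i)$ is unbounded if and only if $i$ is recurrent for this matrix. By (2.2), $x_g(i)$ has order $-1$ in that case and order 0 otherwise.

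Let $F\subset D$ be the set of recurrent states for $f_s$. If $h_s(i)>0$ for some $i\in F$, then
$$V\ge\Delta_s\ge x_s(i)h_s(i)\ge\lambda^{n-1}/\Gamma^2 ,$$
which is excluded. So $f_s$ and $f_{s-1}$ agree on $F$. As $F$ is a union of closed classes, its states are also recurrent for $f_{s-1}$.

Repeating this argument for $s-1,\dots,t$, we find that $f_s$ and $f_{t-1}$ agree on $F$. Thus $\psi_{f_s,f_{t-1}}=0\le h_t$ on $F$. Outside $F$ we have $x_s(i)\le\Gamma$. So lemma 6.3 i) gives
$$V\le x_s\cdot h_t+N\Gamma^2\lambda^{n+1}.$$
Since $V\ge\lambda^n/\Gamma$, this again implies (6.1).

By the choice of $\lambda$, (6.1) is (3.1) with $\kappa=9/8$. Suppose $k\ge(16L)^d$. Since $\frac98e^{1/4}-1<\frac12$, lemma 3.2 yields
$$\lambda^n/\Gamma\le\Delta_{k+1}\le2^{-k}\Delta_1\le2^{-k}\cdot2NM/\lambda .$$
Hence in any case
$$k\le\max\big\{(16L)^d,\ \log_2(2NM\Gamma\lambda^{-n-1})\big\}.$$
The theorem follows, because $L$, $\log\Gamma$ and $\log(1/\lambda)$ are all $O(N\log M)$. $\square$

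**Corollary 6.4.** *Suppose that a set $D$ of $d$ states meets every cycle of possible transitions, and take $T=S\times D$. Then the PIA of order $N$ finds a Blackwell optimal policy within*
$$(cN\log M)^d+c(N+1)N\log M$$
*iterations. Each iteration consists of one policy evaluation and one Gauss-Seidel sweep.*

**Proof.** The possible transitions outside $T$ form an acyclic graph. So $\tau\le N$, and the improvement step can be carried out state by state in reverse topological order. Apply theorem 6.1 with $n=N$. $\square$

For fixed $d$ these bounds are polynomial in the size of the data. They depend on $M$, so they are not strongly polynomial. Blackwell optimal policies can also be computed in polynomial time by linear programming [13]. Corollary 6.4 shows that, when a bounded number of states meets all cycles, the algorithm of [18] needs no modification to finish in polynomially many iterations.

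## 7. References

[1] Akian, M. and Gaubert, S., Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial, arXiv:1310.4953, 2013.

[2] Allamigeon, X., Gaubert, S., Grand-Clément, J. and Katz, R., Sharper bounds on the thresholds for sensitive and Blackwell optimality, arXiv:2610.10295, 2026.

[3] Bokanowski, O., Maroso, S. and Zidani, H., Some convergence results for Howard's algorithm, SIAM J. Numer. Anal. 47 (2009), 3001-3026.

[4] Dudley, R.M., Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

[5] Fearnley, J., Exponential lower bounds for policy iteration, Proc. ICALP, 2010.

[6] Friedmann, O., An exponential lower bound for the parity game strategy improvement algorithm as we know it, Proc. LICS, 2009.

[7] Hansen, T.D., Miltersen, P.B. and Zwick, U., Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM 60 (2013), article 1.

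[8] Hollanders, R., Delvenne, J.-C. and Jungers, R.M., The complexity of policy iteration is exponential for discounted Markov decision processes, Proc. IEEE CDC, 2012.

[9] Howard, R.A., Dynamic Programming and Markov Processes, MIT Press, 1960.

[10] Madani, O., On policy iteration as a Newton's method and polynomial policy iteration algorithms, Proc. AAAI, 2002.

[11] Mansour, Y. and Singh, S., On the complexity of policy iteration, Proc. UAI, 1999.

[12] Miller, B.L. and Veinott, A.F., Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969), 366-370.

[13] O'Sullivan, M. and Veinott, A.F., Polynomial-time computation of strong and n-present-value optimal policies in Markov decision chains, Math. Oper. Res. 42 (2017).

[14] Post, I. and Ye, Y., The simplex method is strongly polynomial for deterministic Markov decision processes, Math. Oper. Res. 40 (2015), 859-868.

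[15] Puterman, M.L. and Brumelle, S.L., On the convergence of policy iteration in stationary dynamic programming, Math. Oper. Res. 4 (1979), 60-69.

[16] Radzik, T., Newton's method for fractional combinatorial optimization, Proc. FOCS, 1992.

[17] Scherrer, B., Improved and generalized upper bounds on the complexity of policy iteration, Math. Oper. Res. 41 (2016), 758-774.

[18] Wal, J. van der, A stopping time-based policy iteration algorithm for Markov decision processes with discountfactor tending to 1, Memorandum COSOR 78-24, Eindhoven University of Technology, 1978.

[19] Wessels, J., Stopping times and Markov programming, Transactions of the 7th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, 1977, vol. A, 575-585.

[20] Ye, Y., The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011), 593-603.

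[21] Zhong, H. and Ye, Y., Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147, 2026.
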